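\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SA}{S_{\mathcal A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the $(1-1/e-\varepsilon)$ Guarantee for Profit Maximization with Multiple Adoptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company that promotes several products in a social network has to decide which users to seed with which product, under one common budget. This is the \emph{Profit Maximization with Multiple Adoptions} (PM$^2$A) problem. Chen, Liu, Liu, Fang, Yuan and Wu proved that their \emph{Randomized Modified Greedy} (\emph{RMG}) algorithm finds a $(1-1/e-\varepsilon)$-approximate solution with high probability. Their argument estimates the profit of every feasible set, product by product. It then relies on Sviridenko's theorem and, for the sample size, on the analysis of \emph{TIM}$^+$.

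In this paper, the theorem is proved from first principles by two short lemmas. One exponential moment replaces the uniform estimates. A starting triple chosen by exclusive coverage reduces the greedy analysis to a disjointness observation and one recurrence. The approximation theorem is obtained for the same algorithm, with a sample requirement smaller by a factor of at least $q^2$, where $q$ is the number of products. The stated running time is met in the worst case, with no estimation of the optimum.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Users of a social network pass recommendations on to one another, so a few well-chosen adopters can bring a product to a large audience. The \emph{Influence Maximization} (IM) problem \cite{Kempe03} asks how to choose them. The usual tool for it is \emph{Reverse Influence Sampling} (RIS) \cite{Borgs14,Tang14}, which turns IM into a coverage problem on a random sample.

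When $q$ products with different costs and profits draw on one budget, the division of the budget becomes part of the question. Zhang et al.\ \cite{Zhang16} named this the PM$^2$A problem. The main theorem of Chen et al.\ \cite[Theorem 1]{Chen21} says that a modified greedy algorithm, run on a large enough sample, is $(1-1/e-\varepsilon)$-approximate with probability at least $1-(nq)^{-l}$. To determine the sample size, they add a phase that estimates the optimum. The resulting \emph{RMG} algorithm is stated to succeed with probability at least $1-(nq)^{-l}-3qn^{-l'}$, in expected time
\begin{equation}\label{eq:oldtime}
O\bigl(k^*(k^*+l+1)(m+n)n^4q^8\,p_{\max}\log(nq)/(p_{\min}\varepsilon^2)\bigr).
\end{equation}
Here the network has $n$ nodes and $m$ edges, $k^*$ bounds the number of seeds, $p_{\min}$ and $p_{\max}$ are the extreme unit profits, and $l,l'>0$ are parameters.

This paper gives a short proof of these guarantees. Its contributions are the following.
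\begin{itemize}
\item We prove the main theorem of \cite{Chen21} for the same algorithm under a weaker hypothesis (Theorem~\ref{thm:main}). The proof quotes no concentration bound and no theorem on submodular functions.
\item We show that the estimation phase can be deleted. An explicit sample size gives success probability at least $1-(nq)^{-l}$, and a worst-case running time within \eqref{eq:oldtime} (Theorem~\ref{thm:time}).
\item As a by-product, the same sampling lemma yields a much faster variant with no enumeration (Theorem~\ref{thm:fast}). The first two results do not depend on it.
\end{itemize}

\noindent\textbf{Related works.}
The combination of the greedy rule with an enumeration of triples is due to Khuller et al.\ \cite{Khuller99} for coverage, and to Sviridenko \cite{Sviridenko04} for monotone submodular functions. Feldman et al.\ \cite{Feldman20} and Kulik et al.\ \cite{Kulik21} showed that pairs suffice. Jiang et al.\ \cite{Jiang26} recently reduced the number of value queries further, with a longer analysis. The shortest proof of the ratio $1-1/e$ known to us is \cite[Lemmas 4--6]{Feldman20}, and it is the closest precedent for our Lemma~\ref{lem:greedy}. We take from it the idea of comparing the greedy run with the optimum less one element. Setting aside a most expensive element appears in \cite{Yaroslavtsev20,Feldman20,Kulik21}, and the greedy recurrence is classical \cite{Nemhauser78,Khuller99}. Our rule for choosing the starting set is different, and we have not seen it in earlier analyses.

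On the sampling side, \cite{Chen21} follows \cite{Tang14} in proving a two-sided estimate for all feasible sets, as does recent work on IM \cite{Zhang26}. The analysis of \emph{IMM} \cite{Tang15} is closer to our Lemma~\ref{lem:sample}. It splits the error between a lower tail for the optimum and an upper tail for each poor set. We apply the exponential moment method of Bernstein and Chernoff once, to a difference, as is customary in the study of empirical risk minimization.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:problem} fixes the model and the problem, and Section~\ref{sec:ideas} explains the ideas. Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:conclusion} concludes. The complete proofs of Theorems~\ref{thm:main} and~\ref{thm:time} are in \ref{app:proofs}. The faster variant is in \ref{app:fast}.

\section{Problem Formulation}\label{sec:problem}

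Let $G=(V,E)$ be a digraph with $n$ nodes and $m$ edges, in which every edge carries a propagation probability.

\subsection{Diffusion Model}

In the \emph{Independent Cascade} model, the nodes of a seed set $S$ are active at the start. A newly active node tries once to activate each inactive out-neighbor, and the attempts succeed independently with the probabilities of the edges. Active nodes stay active. Let $\sigma(S)$ be the expected final number of active nodes, seeds included, so that $\sigma(S)\ge|S|$.

Since no edge is tried twice, we may toss all the coins in advance and call the successful edges \emph{live}. A node then becomes active exactly when it can be reached from $S$ along live edges \cite{Kempe03}.

\subsection{Problem Definition}

\begin{definition}[PM$^2$A \cite{Zhang16,Chen21}]
There are $q$ products, which spread independently in $G$. Seeding a node with product $i$ costs $c_i>0$, and each adoption of product $i$ earns $p_i>0$. Given a budget $B$, choose seed sets $S^{(1)},\dots,S^{(q)}$ with $\sum_i c_i|S^{(i)}|\le B$ so as to maximize $\sum_i p_i\,\sigma(S^{(i)})$.
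\end{definition}

Put $N=nq$, $\alpha=1-1/e$ and $k^*=\lfloor B/\min_i c_i\rfloor$. To exclude trivial instances, let $k^*\ge1$ and $N\ge2$. Logarithms are natural. As in \cite{Chen21}, an arithmetic operation or a random draw takes unit time.

\section{Key Ideas for the Proof}\label{sec:ideas}

\subsection{Reformulation of the Problem}

Following \cite{Chen21}, let $\widetilde G$ consist of $q$ disjoint copies of $G$, with node set $\widetilde V=V^{(1)}\cup\dots\cup V^{(q)}$ of size $N$. A node $v\in V^{(i)}$ has cost $c(v)=c_i$. For $S\subseteq\widetilde V$, write $S^{(i)}=S\cap V^{(i)}$ and
\[
c(S)=\sum_{v\in S}c(v),\qquad
\rho(S)=\sum_{i=1}^q p_i\,\sigma(S^{(i)}),\qquad
\Omega=\{S\subseteq\widetilde V: c(S)\le B\}.
\]
The problem is to maximize $\rho$ over $\Omega$. Fix a maximizer $S^*$ and let $\OPT=\rho(S^*)>0$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.

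\subsection{Framework of the Proof}

The shortest earlier route we know has three parts: the sampling lemma of \cite{Chen21}, the greedy analysis of \cite{Feldman20} in place of \cite{Sviridenko04}, and the analysis of \emph{TIM}$^+$ \cite{Tang14}. We change each of them.
\begin{itemize}
\item \textbf{Sampling.} The sample only has to keep every poor set below $\alpha$ times the score of $S^*$. For a given set, this is a question about the sign of one sum of independent variables. There is no second tail, no division of the error among products, and no passage back and forth between true and estimated profits.
\item \textbf{Greedy selection.} The starting set has to pay for one optimal node that may not fit. Earlier proofs arrange this by ordering the optimum greedily \cite{Sviridenko04,Kulik21}, or by an exchange inequality for its best pair \cite{Feldman20}. We rank the optimal nodes by the weight that each of them alone covers. These contributions are disjoint, so the payment is immediate. The node to give up is fixed before the run, which avoids the case distinction in \cite{Feldman20} on the first optimal node that fails to fit.
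\item \textbf{Sample size.} Each additional seed adds at most $\log(N+1)$ to our bound on $\log|\Omega|$, and at least $p_{\min}$ to the trivial lower bound on $\OPT$. The two effects cancel, so $\OPT$ need not be estimated.
\end{itemize}

\section{Algorithm and Its Analysis}\label{sec:alg}

\subsection{Comparison of Profits by Sampling}

A \emph{random reverse reachable (RR) set} \cite{Borgs14,Tang14} is formed by drawing the live edges of $\widetilde G$ and an independent uniform root in $\widetilde V$. It consists of the nodes that reach the root along live edges, the root included.

Let $R_1,\dots,R_\theta$ be independent RR sets. Give $R_j$ the weight $w_j=p_i/p_{\max}$ if its root lies in $V^{(i)}$, and define
\[
X_j(S)=w_j\cdot\mathbf 1[R_j\cap S\ne\emptyset]\in[0,1],\qquad
f(S)=\sum_{j=1}^{\theta}X_j(S).
\]
Thus $f(S)$ is the total weight of the RR sets that meet $S$, and $f$ is nondecreasing. The estimator of \cite{Chen21} is the constant multiple $\hat\rho=(Np_{\max}/\theta)f$. Since $R_j$ meets $S$ exactly when $S$ activates the root, averaging over the root gives
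\begin{equation}\label{eq:mean}
\E[X_j(S)]=\frac1N\sum_{i=1}^q\frac{p_i}{p_{\max}}\,\sigma(S^{(i)})=\frac{\rho(S)}{Np_{\max}}.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $0<\varepsilon<1$, $l>0$ and
\begin{equation}\label{eq:theta}
\theta\ge 8Np_{\max}\cdot\frac{l\log N+\log|\Omega|}{\varepsilon^2\,\OPT}.
\end{equation}
With probability at least $1-N^{-l}$, every $S\in\Omega$ with $f(S)\ge\alpha f(S^*)$ satisfies $\rho(S)\ge(\alpha-\varepsilon)\OPT$.
\end{lemma}

\subsection{Modified Greedy Algorithm}

Write $f(v\mid S)=f(S+v)-f(S)$, and say that a node $v\notin S$ \emph{fits} if $c(S+v)\le B$. Algorithm~\ref{alg:greedy} is Algorithm~3 of \cite{Chen21}, with the restart for each triple and the stopping rule of their description made explicit. Using $f$ in place of $\hat\rho$ changes none of its choices. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Modified Greedy \cite{Khuller99,Sviridenko04,Chen21}}\label{alg:greedy}
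\begin{algorithmic}[1]
\Require The weighted RR sets $R_1,\dots,R_\theta$, the costs and the budget $B$.
\Ensure A set $\SA\in\Omega$.
\State Record every set in $\Omega$ with one or two nodes as a candidate;
\For{each $Y\in\Omega$ with $|Y|=3$}
  \State $S\leftarrow Y$;
  \While{some node fits}
    \State Among the nodes $v$ that fit, add to $S$ one maximizing $f(v\mid S)/c(v)$;
  \EndWhile
  \State Record $S$ as a candidate;
\EndFor
\State \Return a candidate $\SA$ with the largest value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
For every outcome of the sampling, $f(\SA)\ge\alpha f(S^*)$.
\end{lemma}

The two lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$ and $l>0$. If $\theta$ satisfies \eqref{eq:theta}, then
\[
\Pr\bigl[\rho(\SA)\ge(1-1/e-\varepsilon)\OPT\bigr]\ge1-(nq)^{-l}.
\]
In particular, this holds under the hypotheses of \cite[Theorem 1]{Chen21}, namely $k^*\le\lfloor nq/2\rfloor$ and
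\begin{equation}\label{eq:oldtheta}
\theta\ge(8q+2\varepsilon)nq^2p_{\max}\cdot
\frac{l\log(nq)+\log(2qk^*)+\log\binom{nq}{k^*}}{\varepsilon^2\,\OPT}.
\end{equation}
\end{theorem}

\subsection{Choice of the Parameter $\theta$}\label{sec:theta}

Let $k\ge1$ be the largest size of a set in $\Omega$. Seeds count as adopters, so $\OPT\ge kp_{\min}$. A feasible set can be listed in $k$ slots, each holding a node or a blank, so $|\Omega|\le(N+1)^k$. Since $(l+k)/k\le l+1$, condition \eqref{eq:theta} is satisfied by
\[
\theta_0=\left\lceil\frac{8(l+1)Np_{\max}\log(N+1)}{p_{\min}\,\varepsilon^2}\right\rceil .
\]

\subsection{Putting It All Together}

The complete algorithm draws $\theta_0$ RR sets and runs Algorithm~\ref{alg:greedy}. It is \emph{RMG} with the estimation phase replaced by a formula.

\begin{theorem}\label{thm:time}
For every PM$^2$A instance, $0<\varepsilon<1$ and $l>0$, this algorithm is $(1-1/e-\varepsilon)$-approximate with probability at least $1-(nq)^{-l}$. Its worst-case running time is
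\[
O\bigl(k^*(l+1)(m+n)n^4q^4\,p_{\max}\log(nq)/(p_{\min}\varepsilon^2)\bigr),
\]
which is within the bound \eqref{eq:oldtime}.
\end{theorem}

\begin{remark}
An estimate $u$ of $\OPT$ can still save samples on particular inputs. Suppose that $u>0$ is computed with independent randomness and replaces $\OPT$ in \eqref{eq:oldtheta}. Conditioning on $u$ in Theorem~\ref{thm:main} bounds the failure probability by $(nq)^{-l}+\Pr[u>\OPT]$. The term $3qn^{-l'}$ of \cite{Chen21} accounts for the second summand. We neither use nor reprove their auxiliary results on the estimate produced by \emph{TIM}$^+$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The $(1-1/e-\varepsilon)$ guarantee for PM$^2$A rests on two facts. The greedy output always scores at least $1-1/e$ times the score of an optimal set, and with high probability no poor set does. Both have short direct proofs, and the stated running time needs only the trivial lower bound on the optimum. It would be interesting to know whether the nearly linear running times recently obtained for one product \cite{Seddighin26,Zhang26} extend to several products with a common budget.

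\appendix

\section{Proofs of the Results}\label{app:proofs}

\noindent\textbf{Proof of Lemma \ref{lem:sample}.}
Put $\mu=\OPT/(Np_{\max})$, and fix $S\in\Omega$ with $\rho(S)<(\alpha-\varepsilon)\OPT$. The variables $Z_j=X_j(S)-\alpha X_j(S^*)$ are independent and lie in $[-1,1]$. By \eqref{eq:mean},
\[
\E[Z_j]\le-\varepsilon\mu,\qquad
\E[Z_j^2]\le\E[X_j(S)+X_j(S^*)]\le2\mu .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
\E\bigl[e^{\varepsilon Z_j/4}\bigr]\le1-\frac{\varepsilon^2\mu}{4}+\frac{\varepsilon^2\mu}{8}\le e^{-\varepsilon^2\mu/8}.
\]
Markov's inequality and \eqref{eq:theta} now give
\[
\Pr[f(S)\ge\alpha f(S^*)]
=\Pr\Bigl[\prod_{j=1}^{\theta}e^{\varepsilon Z_j/4}\ge1\Bigr]
\le e^{-\theta\varepsilon^2\mu/8}\le\frac{N^{-l}}{|\Omega|}.
\]
A union bound over the at most $|\Omega|$ choices of $S$ finishes the proof. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:greedy}.}
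If $|S^*|\le3$, some candidate contains $S^*$ and we are done. Otherwise, for $v\in S^*$ let
\[
d(v)=f(S^*)-f(S^*-v),
\]
which is the total weight of the $R_j$ with $R_j\cap S^*=\{v\}$. Let $Y$ consist of three nodes of $S^*$ with the largest values of $d$. Let $r$ be a most expensive node of $S^*\setminus Y$, and put $T=S^*-r$. No $R_j$ contributes to two values of $d$, so $f(Y)\ge\sum_{y\in Y}d(y)\ge3d(r)$. It is therefore enough to show that
\begin{equation}\label{eq:gap}
f(T)-f(\SA)\le\bigl(f(T)-f(Y)\bigr)/e,
\end{equation}
because then $f(\SA)\ge\alpha f(T)+f(Y)/e\ge\alpha f(T)+d(r)\ge\alpha f(S^*)$.

The right side of \eqref{eq:gap} is nonnegative, so we may assume $f(\SA)<f(T)$. Then every set $S$ in the run started at $Y$ has a positive \emph{gap} $f(T)-f(S)$. In particular $T\setminus S\ne\emptyset$, and $C:=c(T\setminus Y)>0$.

While $c(S)<c(T)$, every $u\in T\setminus S$ fits, because $c(S)+c(u)<c(T)+c(r)\le B$. So the run continues, and the node $v$ that it adds satisfies
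\[
f(T)-f(S)\le\sum_{u\in T\setminus S}f(u\mid S)
\le\sum_{u\in T\setminus S}c(u)\,\frac{f(v\mid S)}{c(v)}
\le\frac{C}{c(v)}\,f(v\mid S).
\]
The first inequality holds because an RR set that meets $T$ but not $S$ is counted in at least one term of the sum. Hence adding $v$ multiplies the gap by at most $1-c(v)/C\le e^{-c(v)/C}$. When $c(S)\ge c(T)$ holds for the first time, the added nodes cost at least $C$ in total, so the gap is at most $(f(T)-f(Y))/e$. Since $f(\SA)\ge f(S)$, this proves \eqref{eq:gap}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
By Lemma~\ref{lem:greedy}, the event of Lemma~\ref{lem:sample} implies $\rho(\SA)\ge(\alpha-\varepsilon)\OPT$. If $k^*\le\lfloor N/2\rfloor$, then $|\Omega|\le\sum_{j=0}^{k^*}\binom Nj\le2k^*\binom N{k^*}$. The right side of \eqref{eq:oldtheta} is then at least $q^2$ times that of \eqref{eq:theta}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:time}.}
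The guarantee follows from Theorem~\ref{thm:main} and Section~\ref{sec:theta}. An RR set lies in one copy of $G$, so it has at most $n$ nodes and a reverse search finds it in $O(m+n)$ time. Given $S$, one pass through the sample computes $f(S)$ and all the gains $f(v\mid S)$ in $O(N+n\theta_0)=O(n\theta_0)$ time. Each of the $O(N^3)$ candidates needs at most $k^*$ passes. The total time is thus $O(k^*(m+n)N^3\theta_0)$, as claimed. \qed

\section{A Variant without Enumeration}\label{app:fast}

Lemma~\ref{lem:sample} applies to any method that finds a feasible set of value at least $\alpha f(S^*)$. One such method treats the products separately and divides the budget through a multiple-choice knapsack problem, as in the \emph{PMIS} algorithm of \cite{Zhang16}. If RR sets are retained in proportion to profit, a form of the benefit-weighted sampling of \cite{Nguyen17}, the values in that problem are small integers. The textbook dynamic program then solves it exactly.

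\begin{theorem}\label{thm:fast}
The approximation ratio and the success probability of Theorem~\ref{thm:time} can be achieved in worst-case time
\[
O\bigl((l+1)(m+nq)\,nq\,p_{\max}\log(nq)/(p_{\min}\varepsilon^2)\bigr).
\]
\end{theorem}

\noindent\textbf{Proof.}
Draw $\theta_0$ RR sets. Independently for each $j$, reset the weight of $R_j$ to $1$ with probability $w_j$, and to $0$ otherwise. This preserves independence, the range $[0,1]$ and \eqref{eq:mean}, so Lemma~\ref{lem:sample} still holds. Now $f$ takes values in $\{0,\dots,\theta_0\}$. Also $f(S)=\sum_i f(S^{(i)})$, as each RR set lies in one copy of $G$.

Order each $V^{(i)}$ by repeatedly taking a node of largest gain, and let $P_{i,h}$ be the set of its first $h$ nodes. Let $O_i=S^*\cap V^{(i)}$ and $h_i=|O_i|$. For any $S$, we have $f(O_i)-f(S)\le\sum_{u\in O_i\setminus S}f(u\mid S)$. So if $h_i\ge1$, every step gains at least $1/h_i$ times the current gap, and
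\[
f(O_i)-f(P_{i,h_i})\le(1-1/h_i)^{h_i}f(O_i)\le f(O_i)/e .
\]
Hence $\bigcup_iP_{i,h_i}$ has the same cost as $S^*$ and value at least $\alpha f(S^*)$. By Lemma~\ref{lem:sample}, it suffices to return the best feasible union of prefixes.

For $0\le t\le\theta_0$, let $M_i(t)$ be the least cost of prefixes of $V^{(1)},\dots,V^{(i)}$ whose values sum to $t$. Then
\[
M_i(t)=\min_{0\le h\le n}\bigl\{hc_i+M_{i-1}\bigl(t-f(P_{i,h})\bigr)\bigr\},
\]
where $M_0(0)=0$, $M_0(t)=\infty$ for $t>0$, and negative arguments give $\infty$. We take the largest $t$ with $M_q(t)\le B$ and trace back the choices.

Sampling takes $O((m+n)\theta_0)$ time. The orderings take $O(n\theta_0+nN)$ time if the gains are stored and updated whenever an RR set is met for the first time. The dynamic program takes $O(N\theta_0)$ time. Since $\theta_0\ge N$, the total is $O((m+N)\theta_0)$. \qed

\begin{thebibliography}{00}

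\bibitem{Borgs14} C. Borgs, M. Brautbar, J. Chayes and B. Lucier, ``Maximizing social influence in nearly optimal time,'' in SODA, 2014, pp. 946--957.

\bibitem{Chen21} T. Chen, B. Liu, W. Liu, Q. Fang, J. Yuan and W. Wu, ``A random algorithm for profit maximization with multiple adoptions in online social networks,'' arXiv:2101.06239, 2021.

\bibitem{Feldman20} M. Feldman, Z. Nutov and E. Shoham, ``Practical budgeted submodular maximization,'' arXiv:2007.04937, 2020.

\bibitem{Jiang26} Z. Jiang, S. Chen, H. Zhang, W. Yang and S. Chen, ``Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization,'' arXiv:2612.21633, 2026.

\bibitem{Kempe03} D. Kempe, J. Kleinberg and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in KDD, 2003, pp. 137--146.

\bibitem{Khuller99} S. Khuller, A. Moss and J. Naor, ``The budgeted maximum coverage problem,'' Information Processing Letters 70, 1999, pp. 39--45.

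\bibitem{Kulik21} A. Kulik, R. Schwartz and H. Shachnai, ``A refined analysis of submodular greedy,'' arXiv:2102.12879, 2021.

\bibitem{Nemhauser78} G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions I,'' Mathematical Programming 14, 1978, pp. 265--294.

\bibitem{Nguyen17} H. T. Nguyen, M. T. Thai and T. N. Dinh, ``A billion-scale approximation algorithm for maximizing benefit in viral marketing,'' IEEE/ACM Transactions on Networking 25, 2017, pp. 2419--2429.

\bibitem{Seddighin26} S. Seddighin, ``Maximizing social influence in almost linear time,'' arXiv:2609.36236, 2026.

\bibitem{Sviridenko04} M. Sviridenko, ``A note on maximizing a submodular set function subject to a knapsack constraint,'' Operations Research Letters 32, 2004, pp. 41--43.

\bibitem{Tang15} Y. Tang, Y. Shi and X. Xiao, ``Influence maximization in near-linear time: a martingale approach,'' in SIGMOD, 2015, pp. 1539--1554.

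\bibitem{Tang14} Y. Tang, X. Xiao and Y. Shi, ``Influence maximization: near-optimal time complexity meets practical efficiency,'' in SIGMOD, 2014, pp. 75--86.

\bibitem{Yaroslavtsev20} G. Yaroslavtsev, S. Zhou and D. Avdiukhin, ``\,`Bring your own greedy'+max: near-optimal 1/2-approximations for submodular knapsack,'' in AISTATS, 2020.

\bibitem{Zhang16} H. Zhang, H. Zhang, A. Kuhnle and M. T. Thai, ``Profit maximization for multiple products in online social networks,'' in INFOCOM, 2016, pp. 1--9.

\bibitem{Zhang26} Z. Zhang, ``Budget-independent influence maximization in nearly linear time,'' arXiv:2609.23604, 2026.

\end{thebibliography}

\end{document}
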